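# The Smallest Threshold Range for Neural Networks with Unit Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For neural networks (NNs) with one hidden layer and ReLU or binary activation, Qin, Zhou and Xiu showed that unit weights and thresholds bounded by $X_B=\sup_{x\in D}\|x\|$ give universal approximation on a compact set $D\subset\mathbb R^d$. We prove that for $d\ge2$ the critical bound is instead $X_I=\inf_{x\notin D}\|x\|$. This holds for every compact set in even dimensions, and for every compact set with connected complement in odd dimensions. On $[0,1]^d$, for instance, $\sqrt d$ can be replaced by any positive number. We also determine the cost of the reduction. If $D$ is the closure of its interior and the bound lies strictly between $X_I$ and $X_B$, then $n$ neurons approximate the Hölder class of order $s$ at the exact rate $(\log n)^{-s}$ in every $L^p$ norm, with no restriction on the output coefficients. These results hold for all integer powers of the ReLU.

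## 1. Introduction

Training a neural network means searching a large parameter space, and it is useful to know how much of that space can be discarded. A neuron computes
$$\sigma(w\cdot x+b),$$
with weight $w$, threshold $b$ and activation $\sigma$. For the rectified linear unit (ReLU) and the binary activation, Qin, Zhou and Xiu [17] proved that on a compact set $D$ one may impose $\|w\|=1$ and $|b|\le X_B=\sup_{x\in D}\|x\|$. The constrained networks with one hidden layer represent the same functions on $D$ as the unconstrained ones, so they are universal approximators by [12].

Their reduction discards only neurons whose hyperplanes $\{w\cdot x+b=0\}$ miss $D$. We show that one can go much further. Under the constraint $|b|\le T$, the transition to universality occurs when $T$ passes the distance from the origin to the *complement* of $D$. A second transition occurs at $T=X_B$. Between the two, the width needed for accuracy $\varepsilon$ on the Hölder class of order $s$ is $\exp(\Theta(\varepsilon^{-1/s}))$.

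Density under parameter constraints has a long history. Bounded weights were studied in [20], and restricted directions with free profiles in [13]. Hornik [10] allows a short threshold interval, but with weights in a neighborhood of zero, which is no restriction for a homogeneous activation. Without constraints, ReLU networks attain the rate $n^{-s/d}$ for $s<(d+3)/2$ [24]; see also [15]. For prescribed parameters, Liu, Mao and Xu [14] recently gave upper and lower bounds that are powers of the fill and separation distances of the parameters. Our lower bound assumes no separation.

The closest earlier results come from tomography, since the dual of our density question is the interior problem for the Radon transform. The obstruction for small $T$ is classical [16, Section VI.4]. By duality, bare density for $T>X_I$ can be deduced for convex $D$ from local support theorems [21, 3], and for even $d$ from unique continuation [11, 5, 1]. The role of parity is shown in [1], and Hägg [6] recently characterized nonuniqueness for pairs of planar convex sets. These theorems give no information on the width. Our main contribution is the matching upper and lower bounds for the width. The upper bound is constructive and also covers nonconvex sets in odd dimensions.

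Section 2 states the main theorem and treats small $T$. Section 3 proves universality and the upper bound, and Section 4 proves the lower bound. Section 5 shows that an additional hidden layer removes the exponential cost, and Section 6 gives examples.

## 2. Threshold Constraints for NNs with Single Hidden Layer

Fix integers $d\ge2$ and $k\ge0$. For $k\ge1$ let $\sigma(t)=\max(0,t)^k$. For $k=0$ let $\sigma$ be the binary activation, equal to $0,\frac12,1$ for $t<0$, $t=0$, $t>0$, respectively. Then $\sigma(\alpha t)=\alpha^k\sigma(t)$ for $\alpha>0$, and $\sigma^{(k+1)}=k!\,\delta_0$ in the sense of distributions. We consider networks
$$N(x)=\sum_{j=1}^n c_j\,\sigma(w_j\cdot x+b_j),\qquad \|w_j\|=1,\quad c_j\in\mathbb R. \tag{2.1}$$

For $\Gamma\subset\mathbb S^{d-1}\times\mathbb R$, let $\mathcal N_n(\Gamma)$ be the set of networks (2.1) with all $(w_j,b_j)\in\Gamma$. When $\Gamma=\mathbb S^{d-1}\times[-T,T]$ we write $\mathcal N_n(T)$, and we put $\mathcal N(T)=\bigcup_n\mathcal N_n(T)$. For a nonempty compact set $D\subset\mathbb R^d$ define
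$$X_I=\inf_{x\notin D}\|x\|,\qquad X_B=\sup_{x\in D}\|x\|,\qquad E_n(f;T)=\inf_{N\in\mathcal N_n(T)}\ \sup_{x\in D}|f(x)-N(x)|.$$
We have $X_I\le X_B$, with equality only for balls centered at the origin. We call $\mathcal N(T)$ *universal* if $E_n(f;T)\to0$ for every $f\in C(D)$.

Write $s>0$ as $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. The Hölder class $\mathcal H^s$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $\alpha$-Hölder with constant $1$. The closed ball of radius $R$ about the origin is $B_R$. Positive constants $c,C$ may change from line to line and may depend on $d,k,D,s$ and on $T$ or $\Gamma$, but not on $n$.

### 2.1. Main result

**Theorem 2.1.** *Let $D\subset\mathbb R^d$ be compact, $d\ge2$. If $d$ is odd, assume that $\mathbb R^d\setminus D$ is connected.*

*(a) If $T<X_I$, then $\mathcal N(T)$ is not universal.*

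*(b) If $T>X_I$, then $\mathcal N(T)$ is universal, and for all $s>0$ and $n\ge2$,*
$$\sup_{f\in\mathcal H^s}E_n(f;T)\le C(\log n)^{-s}.$$

*(c) If $T<X_B$ and $D$ is the closure of its interior, then for all $s>0$ and $n\ge2$,*
$$\sup_{f\in\mathcal H^s}\ \inf_{N\in\mathcal N_n(T)}\|f-N\|_{L^1(D)}\ge c(\log n)^{-s}.$$

Parts (b) and (c) together give the exact rate in $L^p(D)$ for all $1\le p\le\infty$. The three parts follow from Proposition 2.2, Theorem 3.3 and Theorem 4.4, respectively.

The assumption $d\ge2$ is needed, because on $[0,1]$ every member of $\mathcal N(T)$ is a polynomial of degree at most $k$ on $(T,1]$. Section 6 shows that the assumption on the complement cannot be dropped either.

### 2.2. Thresholds below $X_I$

The following is the classical radial construction [16, 1], adapted to $\sigma$.

**Proposition 2.2.** *Let $0\le T<r_1<r_2$. Suppose that $B_{r_2}\subset D$, or that $d$ is odd and $\{r_1\le\|x\|\le r_2\}\subset D$. Then $\mathcal N(T)$ is not universal.*

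*Proof.* Take a nonzero real $H\in C_c^\infty(r_1^2,r_2^2)$ and put $h(t)=H(t^2)$. For $d=2\nu+1$ let $\psi_0(x)=(-\pi)^{-\nu}H^{(\nu)}(\|x\|^2)$. Repeated use of
$$\int_{\mathbb R^2}H'(\rho+\|y\|^2)\,dy=-\pi H(\rho)$$
shows that $\psi_0$ has integral $h(t)$ over each hyperplane $w\cdot x=t$. For even $d$, we obtain a function $\psi_0$ with the same property by integrating out the last variable in dimension $d+1$.

In both cases $\psi=\Delta^{k+1}\psi_0$ is supported in $D$. Its hyperplane integrals are $h^{(2k+2)}$, so $\psi\ne0$. For $|b|\le T$,
$$\int\psi(x)\sigma(w\cdot x+b)\,dx=(-1)^{k+1}k!\,h^{(k+1)}(-b)=0 .$$
Thus $\int\psi(\psi-N)=\int\psi^2>0$ for every $N\in\mathcal N(T)$, and $\psi$ cannot be approximated. ∎

## 3. Universal Approximation Property

We start from a kernel made of neurons whose hyperplanes pass through a point outside $D$, and continue it analytically in its parameters until it generates the polynomials. The method is a quantitative form of Runge's pole shifting; compare [19].

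### 3.1. Analytic continuation of width bounds

In Sections 3.1 and 3.2, $C(D)$ consists of complex functions and output coefficients may be complex. For a real target one takes real parts at the end.

Call a family $\mathcal F\subset C(D)$ *tractable* if there is $\mu>0$ with the following property: for every $0<\varepsilon\le\frac12$, each $f\in\mathcal F$ is uniformly within $\varepsilon$ of a network in $\mathcal N(T)$ with at most $\varepsilon^{-\mu}$ neurons. A finite union of tractable families is tractable.

**Lemma 3.1.** *Let $\mathcal F$ be tractable and $C\ge1$. Suppose that, for every integer $m\ge1$, each $g\in\mathcal G$ is within $C2^{-m}$ of a linear combination of at most $C^m$ members of $\mathcal F$, with coefficients of modulus at most $C^m$. Then $\mathcal G$ is tractable.*

*Proof.* Approximate each member of $\mathcal F$ that occurs to accuracy $(2C^2)^{-m}$. The total error is at most $(C+1)2^{-m}$, and the width is at most $C^m(2C^2)^{\mu m}$. Take $m=\lceil\log_2((C+1)/\varepsilon)\rceil$. ∎

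**Lemma 3.2.** *Let $\Omega\subset\mathbb C^M$ be open and connected, and let $F:\Omega\to C(D)$ be holomorphic. Suppose that $F(Q)$ is tractable for some cube $Q=z_0+[-\rho,\rho]^M\subset\Omega$ with $\rho>0$. Then, for every compact $K\subset\Omega$,*

*(i) $F(K)$ is tractable;*

*(ii) for some $r>0$, the functions $F_\alpha(z)=r^{|\alpha|}\partial^\alpha F(z)/\alpha!$, with $z\in K$ and $\alpha\in\mathbb N_0^M$, form a bounded tractable family.*

*Proof.* (i) Let $G$ be a $C(D)$-valued function of one variable, holomorphic near the disc $|\zeta|\le8R$ and bounded by $B$ on it. Let $0<\rho\le R$, and let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the equispaced nodes $-\rho=t_0<\dots<t_m=\rho$. For $|\zeta|\le R$, Hermite's remainder formula gives
$$\Big\|G(\zeta)-\sum_i\ell_i(\zeta)G(t_i)\Big\|\le\tfrac87B\big(\tfrac27\big)^{m+1},$$
and
$$|\ell_i(\zeta)|\le\frac{(2R)^m}{(2\rho/m)^m\,i!\,(m-i)!}\le\Big(\frac{2eR}{\rho}\Big)^m .$$

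Suppose that the closed polydisc of radius $8R$ about $z$ lies in $\Omega$, and that $F$ is tractable on some cube centered at $z$. Applying these estimates and Lemma 3.1 in one variable after another shows that $F$ is tractable on the polydisc of radius $R$ about $z$. This radius does not depend on the size of the cube. Hence the set of points near which $F$ is tractable is closed in $\Omega$. It is also open and contains $z_0$, so it equals $\Omega$. Compactness gives (i).

(ii) Choose $r$ so that the closed polydiscs of radius $2r$ about the points of $K$ lie in $\Omega$. On their union, $F$ is tractable by (i) and bounded by some $B$. Cauchy's estimate gives $\|F_\alpha(z)\|\le B2^{-|\alpha|}$.

Given $m$, approximate $F_\alpha(z)$ by zero if some $\alpha_i\ge m$. Otherwise use
$$m^{-M}\sum_{\omega_1^m=\dots=\omega_M^m=1}\omega^{-\alpha}F(z+r\omega)=\sum_{\gamma\in\mathbb N_0^M}F_{\alpha+m\gamma}(z).$$
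This differs from $F_\alpha(z)$ by at most $B((1-2^{-m})^{-M}-1)\le C2^{-m}$, so Lemma 3.1 applies. ∎

### 3.2. Thresholds above $X_I$

**Theorem 3.3.** *Let $D$ be compact, and let $q\notin D$ satisfy $\|q\|<T$. Assume that $d$ is even, or that $q$ lies in the unbounded component of $\mathbb R^d\setminus D$. Fix a cube $Q=[-R,R]^d\supset D$ with $R\ge1$. Then there are $c,\theta,C>0$ such that*
$$E_n(P;T)\le Cn^{-\theta}\sup_Q|P| \tag{3.1}$$
*for every polynomial $P$ of degree at most $c\log n$ in each variable. Consequently, $\mathcal N(T)$ is universal and $E_n(f;T)\le C(\log n)^{-s}$ for $f\in\mathcal H^s$ and $n\ge2$. If $f$ is real analytic near $Q$, then $E_n(f;T)=O(n^{-\theta_f})$ for some $\theta_f>0$.*

*Proof.* Put $\iota=0$ for odd $k$ and $\iota=1$ for even $k$, so that $\beta=k-\iota$ is odd. For $A\in\mathbb C^{d\times d}$, $a\in\mathbb C^d$ and $\tau\in\mathbb C$ define
$$F(A,a,\tau)(x)=y_1^{\iota}\,(y\cdot y+\tau)^{\beta/2},\qquad y=Ax+a,$$
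where $y\cdot y=\sum y_i^2$. With the principal branch, $F$ is a holomorphic map into $C(D)$ on the open set
$$\Omega=\{(A,a,\tau):\operatorname{Re}(y\cdot y+\tau)>0\text{ for all }x\in D\}.$$

*Step 1: $F(A,a,0)$ is tractable for real $(A,a)$ near $(I,-q)$.* Rotation invariance and homogeneity give a constant $c_0>0$ such that
$$y_1^\iota\|y\|^\beta=c_0\int_{\mathbb S^{d-1}}u_1^\iota\,\sigma(u\cdot y)\,du,\qquad y\in\mathbb R^d\setminus\{0\}.$$
For real $(A,a)$ near $(I,-q)$, the point $q'=-A^{-1}a$ lies outside $D$ and has norm less than $T$. With $w=A^Tu/\|A^Tu\|$ we have
$$\sigma(u\cdot(Ax+a))=\|A^Tu\|^k\sigma(w\cdot x-w\cdot q'),$$
so the threshold lies in $[-T,T]$.

Partition the sphere into $O(\delta^{1-d})$ cells of diameter at most $\delta$, and replace the integral by a Riemann sum. For $k\ge1$ the integrand is uniformly Lipschitz, so the error is $O(\delta)$. For $k=0$ the same error bound holds, because the cells within distance $\delta$ of $y^\perp$ have total area $O(\delta)$, and $\sigma(u\cdot y)$ is constant on each other cell. These bounds are uniform in $x\in D$ and in $(A,a)$.

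*Step 2: $F(\cdot,\cdot,0)$ is tractable on complex neighborhoods of $(0,e_1)$ and $(0,e_2)$.*

Suppose first that $q$ lies in the unbounded component. Starting from $(I,-q)$, move $q$ within that component to a point $q''$ with $\|q''\|>X_B$. Then follow $(tI,-q'')$ as $t$ decreases from $1$ to $0$. Finally, move $-q''$ to $e_1$ or $e_2$ within $\mathbb R^d\setminus\{0\}$. Along this real path, $Ax+a$ never vanishes on $D$. The claim follows from Lemma 3.2, applied to $F(\cdot,\cdot,0)$ on the component of its domain containing $(I,-q)$.

Suppose next that $d$ is even. We use the variable $\tau$, as in the extension method for nonlocal operators [4]. From
$$\Delta_y\big(y_1^\iota\|y\|^\lambda\big)=\lambda(\lambda+d-2+2\iota)\,y_1^\iota\|y\|^{\lambda-2}$$
and the binomial series we obtain, for $(A,a)$ in a small real cube about $(I,-q)$ and small $|\tau|$,
$$F(A,a,\tau)=\sum_{j\ge0}\frac{\tau^j\,\Delta_a^jF(A,a,0)}{2^j\,j!\,\pi_j},\qquad \pi_j=\prod_{i=0}^{j-1}(\beta+d-2+2\iota-2i). \tag{3.2}$$
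Since $d$ is even, the factors of $\pi_j$ are distinct odd integers, and so $|\pi_j|\ge2^{-j}j!$.

By Step 1 and Lemma 3.2(ii), the functions $F_\alpha=r^{|\alpha|}\partial_a^\alpha F(A,a,0)/\alpha!$ form a bounded tractable family. We have
$$\Delta_a^jF(A,a,0)=r^{-2j}\sum_{|\gamma|=j}\frac{j!}{\gamma!}\,(2\gamma)!\,F_{2\gamma},\qquad (2\gamma)!\le(2j)!\le4^j(j!)^2 .$$
Thus the $j$th term of (3.2) is a combination of the $F_{2\gamma}$ whose coefficients have total modulus at most $(4d|\tau|/r^2)^j$. Restrict further to $|\tau|\le r^2/(8d)$ and truncate the series at $j=m$. Lemma 3.1 then shows that $F$ is tractable on a real cube about $(I,-q,0)$.

The real points with $\tau>0$ form a convex subset of $\Omega$. This subset meets every neighborhood of the points $(I,-q,0)$, $(0,e_1,0)$ and $(0,e_2,0)$ of $\Omega$. These points therefore lie in one component, and Lemma 3.2 gives the claim.

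*Step 3: monomials.* For small $z\in\mathbb C^d$ put $G(z)=F((ie_1+e_2)z^T,e_2,0)$, which is tractable near $z=0$ by Step 2. With $t=z\cdot x$ we have $y=(it,1+t,0,\dots,0)$, and hence
$$G(z)(x)=(it)^\iota(1+2t)^{\beta/2}=\sum_j\kappa_jt^j .$$
Since $\beta$ is odd, $\kappa_j\ne0$ for $j\ge1$ and $|\kappa_{j+1}/\kappa_j|\to2$. Thus $\inf_{j\ge1}|\kappa_j|>0$. The coefficient of $z^\alpha$ in $G$ is $\kappa_{|\alpha|}\frac{|\alpha|!}{\alpha!}x^\alpha$, and $F(0,e_1,0)$ is the constant $1$. By Lemmas 3.2(ii) and 3.1, the family $\{r^{|\alpha|}x^\alpha:\alpha\in\mathbb N_0^d\}$ is tractable for some $r>0$.

*Step 4: conclusion.* Let $P$ have degree at most $m\ge1$ in each variable, with $\sup_Q|P|\le1$. Its Chebyshev expansion shows that its monomial coefficients are at most $C^m$ in modulus. Approximate each $r^{|\alpha|}x^\alpha$ to accuracy $C_1^{-m}$, with $C_1$ large. This approximates $P$ within $2^{-m}$ by at most $C_2^m$ neurons. The choice $m=\lfloor\log n/\log C_2\rfloor$ gives (3.1), after enlarging $C$ to cover small $n$.

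Universality now follows from the Weierstrass theorem. The two rates follow because polynomials of degree $m$ approximate $f$ on $Q$ with error $O(m^{-s})$ when $f\in\mathcal H^s$ (Jackson's theorem), and with geometrically decreasing error when $f$ is analytic (Bernstein's theorem); see [22]. ∎

### 3.3. The endpoint on the cube

Theorem 2.1 leaves open the single value $T=X_I$. We settle it for $[-1,1]^d$ using the moment conditions for the Radon transform, in the spirit of [2, 6].

For a compactly supported distribution $u$ and a unit vector $w$, define the projection $u_w$ by $\langle u_w,g\rangle=\langle u,g(w\cdot x)\rangle$. We use the support theorem [7, Chapter I]: if every $u_w$ is supported in $[-1,1]$, then $u$ is supported in $B_1$.

**Lemma 3.4.** *If a distribution $u$ is supported in $[-1,1]^d$ and every $u_w$ vanishes on $(-1,1)$, then $u$ is supported in $B_1$.*

*Proof.* Let $d=2$, $w=(\cos\theta,\sin\theta)$ and $\omega=\sin2\theta$. Then $u_w$ is supported in $\{0\le t^2-1\le|\omega|\}$. Let $M$ be the order of $u$. For $\nu\in\{0,1\}$ and $j\ge0$, the function
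$$P_j(\theta)=\langle u_w,t^\nu(t^2-1)^{M+j}\rangle$$
is a trigonometric polynomial of degree at most $2M+2j+1$. Multiply the test function by a fixed cutoff in the variable $(t^2-1)/\omega$, equal to $1$ near $[-1,1]$. This does not change $P_j(\theta)$, and the product has $C^M$ norm $O(|\omega|^j)$. So $P_j$ vanishes to order $j$ at the four zeros of $\omega$, and $P_j/\omega^j$ is a trigonometric polynomial of degree at most $2M+1$.

It follows that
$$G_g(\theta)=\big\langle u_w,\ t^\nu(t^2-1)^M g\big((t^2-1)/\omega\big)\big\rangle$$
agrees on $\{\omega\ne0\}$ with a trigonometric polynomial of degree at most $2M+1$ whenever $g$ is a polynomial. By density, the same holds for all $g\in C^\infty(\mathbb R)$.

If $g\in C_c^\infty(0,\infty)$, then $G_g=0$ where $\omega<0$, and hence wherever $\omega\ne0$. The same conclusion holds for $g\in C_c^\infty(-\infty,0)$. For fixed $\omega\ne0$, these choices of $g$ and $\nu$ produce every even or odd test function supported in $|t|>1$. So $u_w$ is supported in $[-1,1]$, which is also clear when $\omega=0$. The support theorem finishes the planar case.

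Let $d\ge3$ and argue by induction. Write $x=(x',x_d)$, and define $\langle u^j,\varphi\rangle=\langle u,x_d^j\varphi(x')\rangle$. For a unit vector $w'$ and $g\in C_c^\infty(-1,1)$ we have $\langle u,g(w'\cdot x'+\epsilon x_d)\rangle=0$ for all real $\epsilon$. Differentiating $j$ times at $\epsilon=0$ shows that $\partial_1^ju^j$ satisfies the hypothesis in dimension $d-1$. It is therefore supported in the unit ball. So is $u^j$, because it has compact support and each point outside the ball is joined to infinity by a ray parallel to $e_1$ that misses the ball.

As $j$ is arbitrary, $u$ is supported in $\{\|x'\|\le1,\ |x_d|\le1\}$. The planar case now applies to the image of $u$ under each map $x\mapsto(w'\cdot x',x_d)$. Thus every $u_w$ is supported in $[-1,1]$, and the support theorem applies again. ∎

**Theorem 3.5.** *On $D=[-1,1]^d$, the set $\mathcal N(T)$ is universal if and only if $T\ge1$.*

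*Proof.* By Proposition 2.2, it suffices to prove universality for $T=1$. For $g\in C_c^\infty(-1,1)$, Riemann sums for
$$g(w\cdot x)=\frac1{k!}\int g^{(k+1)}(t)\,\sigma(w\cdot x-t)\,dt$$
show that $g(w\cdot x)$ is a uniform limit of members of $\mathcal N(1)$. Let $u$ be a finite signed measure on $D$ that annihilates all these functions. By Lemma 3.4 it is supported in $B_1$. Hence $u_w$ consists of the masses $u(\{\pm w\})$ at $\pm1$, and these vanish for all but countably many $w$. Thus $\widehat u=0$ on a dense set, and $u=0$. The Hahn–Banach theorem gives universality. ∎

## 4. Lower Bounds for the Width

In tomography, oscillations across an unobserved hyperplane are almost invisible [18]. This alone gives no bound on the width, because neurons with nearly equal parameters can carry arbitrarily large coefficients. We first prove an estimate that does not involve the size of the coefficients.

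### 4.1. An estimate for arbitrary output coefficients

Put $Z=[-1,1]^{d-1}$, $L=(k+1)^{d-1}$, $R_0=3\sqrt d$ and $R_1=\sqrt d(R_0+1)+2$. The constants in this subsection depend only on $d$ and $k$.

**Lemma 4.1.** *Let $y_1,\dots,y_n\in\mathbb R^d$. Let $\phi$ be supported in $B_{R_0}$ with $\|\phi\|_{C^{k+1}}\le1$, and let $W\ge0$ be integrable on $Z$. There are $z_1,\dots,z_L\in Z$ and $g_1,\dots,g_L\in C_c^\infty(-R_1,R_1)$ such that, with $v_i=(z_i,1)$,*
$$W(z_i)\le C\int_ZW,\qquad |g_i^{(k+1)}|\le Cn^{3k+3},\qquad \phi(y_j)=\sum_{i=1}^Lg_i(v_i\cdot y_j)\quad\text{for all }j.$$

*Proof.* We may assume that the points are distinct.

*Step 1: directions.* First let the $z_i$ form a tensor grid in the interior of $Z$, with $k+1$ points on each side. A form $H$ of degree $r\le k$ that vanishes at all $v_i$ is zero. Since $H(\partial)(v_i\cdot y)^r=r!H(v_i)$, the powers $(v_i\cdot y)^r$ span the forms of degree $r$. This remains true, with uniformly bounded coefficients, when each $z_i$ varies in a small fixed cube $Z_i\subset Z$.

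For a unit vector $u=(u',u_d)$ and $0<\eta\le\frac12$, the set $\{z\in Z:|z\cdot u'+u_d|<\eta\}$ has measure at most $C\eta$. Indeed, it is empty if $\|u'\|\le1/(4\sqrt d)$, and otherwise it lies in a slab of width $8\sqrt d\,\eta$. Apply this with $\eta=cn^{-2}$ to the directions of all differences $y_j-y_l$, and apply Markov's inequality to $W$. We find $z_i\in Z_i$ with $W(z_i)\le C\int_ZW$ such that the numbers $t_{ij}=v_i\cdot y_j$ satisfy
$$|t_{ij}-t_{il}|\ge cn^{-2}\|y_j-y_l\|\quad\text{for all }j,l. \tag{4.1}$$

*Step 2: polynomials at the nodes.* Take a Euclidean minimum spanning tree on the points. Every edge of the tree path from $y_j$ to $y_l$ has length at most $\|y_j-y_l\|$, since otherwise an exchange would shorten the tree. Delete the edges longer than $1/n$. Each remaining component has total length less than $1$, and points in different components are more than $1/n$ apart.

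Let $J_j$ be the Taylor polynomial of $\phi$ of degree $k$ at $y_j$. We construct univariate polynomials $P_{ij}$ of degree at most $k$ with
$$J_j(y)=\sum_iP_{ij}(v_i\cdot y). \tag{4.2}$$
On a component with no point in $B_{R_0}$, take all $P_{ij}=0$. In any other component choose a root $y_j$. Expanding $J_j$ into forms in $y-y_j$ and using Step 1 gives (4.2) at the root, with $|P_{ij}^{(r)}(t_{ij})|\le C$.

If $y_j$ is joined to its parent $y_l$ by an edge $e$ of length $\delta_e$, Taylor's theorem gives $|\partial^\alpha(J_j-J_l)(y_j)|\le C\delta_e^{k+1-|\alpha|}$ for $|\alpha|\le k$. The same expansion yields
$$(J_j-J_l)(y)=\sum_iS_{ie}(v_i\cdot y),\qquad |S_{ie}^{(r)}(t_{ij})|\le C\delta_e^{k+1-r}\quad(0\le r\le k),$$
with $\deg S_{ie}\le k$. We set $P_{ij}=P_{il}+S_{ie}$. Since $\sum_e\delta_e<1$ in each component,
$$|P_{ij}^{(r)}(t)|\le C\quad\text{for }|t-t_{ij}|\le1. \tag{4.3}$$

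We claim that if $0<\ell=|t_{ij}-t_{il}|\le1$, then for $t$ between $t_{ij}$ and $t_{il}$,
$$|(P_{ij}-P_{il})^{(r)}(t)|\le Cn^{3k+3}\ell^{k+1-r}\quad(0\le r\le k). \tag{4.4}$$
For points in different components, (4.1) gives $\ell\ge cn^{-3}$, and the claim follows from (4.3). For points in one component, put $\delta=\|y_j-y_l\|$. The path joining them has fewer than $n$ edges, each of length at most $\delta$, and stays within $n\delta$ of $y_j$. Each edge therefore contributes
$$|S_{ie}^{(r)}(t)|\le C\sum_{r'=r}^k\delta^{k+1-r'}(n\delta)^{r'-r}\le Cn^k\delta^{k+1-r}.$$
Summing over the path and using $\delta\le Cn^2\ell$ proves (4.4).

*Step 3: gluing.* This step is Whitney's construction [23] on the line. Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Between consecutive nodes $t_{ij}<t_{il}$ at distance $\ell\le1$, set
$$g_i=P_{ij}+\vartheta\big((t-t_{ij})/\ell\big)(P_{il}-P_{ij}).$$
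On a longer or unbounded gap, let $g_i$ be the sum of $(1-\vartheta(2|t-t_{ij}|))P_{ij}$ over the finite endpoints $t_{ij}$ of the gap.

Then $g_i$ is smooth and equals $P_{ij}$ near $t_{ij}$, so (4.2) gives the interpolation identity. Leibniz's rule with (4.3) and (4.4) gives the derivative bound. Finally, $P_{ij}\ne0$ only if $\|y_j\|\le R_0+1$, so $g_i$ is supported in $(-R_1,R_1)$. ∎

Fix $R$ such that $Z\times[-R_1,R_1]\subset B_R$.

**Proposition 4.2.** *Let $\Phi\in C^{k+1}(\mathbb S^{d-1}\times\mathbb R)$ vanish for $|b|\ge1$ and satisfy $\Phi(-w,-b)=(-1)^{k+1}\Phi(w,b)$. Then every network (2.1) satisfies*
$$\Big|\sum_jc_j\Phi(w_j,b_j)\Big|\le Cn^{3k+3}\|\Phi\|_{C^{k+1}}\|N\|_{L^1(B_R)} .$$

*Proof.* Using an even partition of unity and permuting coordinates, we may assume that $\Phi$ is supported where $|w_d|\ge1/(2\sqrt d)$. Write $w=(w',w_d)$ and $y=(w',b)/w_d$. By the parity of $\Phi$, the formula
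$$\Phi(w,b)=\operatorname{sgn}(w_d)\,w_d^k\,\phi(y)$$
defines a function $\phi$ on $\mathbb R^d$. It is supported in $B_{R_0}$ and satisfies $\|\phi\|_{C^{k+1}}\le C\|\Phi\|_{C^{k+1}}$.

For $g\in C_c^\infty(\mathbb R)$ and $w_d\ne0$, integration by parts gives
$$\int\sigma(w'\cdot z-w_dt+b)\,g^{(k+1)}(t)\,dt=k!\operatorname{sgn}(w_d)\,w_d^k\,g\big((z,1)\cdot y\big).$$
For $w_d=0$ the integral is zero. After normalizing $\phi$, apply Lemma 4.1 to the points $y_j$ of the neurons with $w_{j,d}\ne0$, taking $W(z)=\int_{-R_1}^{R_1}|N(z,t)|\,dt$. We obtain
$$k!\sum_jc_j\Phi(w_j,b_j)=\sum_{i=1}^L\int N(z_i,-t)\,g_i^{(k+1)}(t)\,dt .$$
The bounds on $g_i^{(k+1)}$ and $W(z_i)$ give the result. ∎

### 4.2. Parameter sets with a gap

We use the Ehrenpreis cutoffs; see [9, Sections 1.4 and 8.4]. Let $\varphi$ be a smooth probability density supported in $B_{1/4}$. Let $\chi_m$ be the convolution of the indicator of $B_{1/2}$ with $m$ copies of $m^d\varphi(m\,\cdot)$. Then $0\le\chi_m\le1$, $\chi_m=1$ on $B_{1/4}$, and $\chi_m$ is supported in $B_{3/4}$.

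Placing at most one derivative on each copy gives $|\partial^\alpha\chi_m|\le(Cm)^{|\alpha|}$ for $|\alpha|\le m$. We write $\widehat\chi(\xi)=\int\chi(x) e^{-i\xi\cdot x}dx$. Integrating by parts $m$ times in the coordinate where $\xi$ is largest, we obtain
$$|\partial^\gamma\widehat\chi_m(\xi)|\le C\big(C_1m/\|\xi\|\big)^m,\qquad|\gamma|\le k+1. \tag{4.5}$$

**Lemma 4.3.** *Let $0<\kappa<1$. There are $\Lambda\ge\max(1,C_1)$ and $C$ with the following property. If $|w_{j,1}|\le\kappa$ for every neuron of (2.1) with $|b_j|\le1$, then for all $m\ge k+3$ and $\lambda\ge\Lambda m$,*
$$\Big|\int N\,\partial_1^{k+1}\big(\chi_me^{i\lambda x_1}\big)\,dx\Big|\le Cn^{3k+3}e^{-m}\|N\|_{L^1(B_R)} . \tag{4.6}$$

*Proof.* By the Fourier slice formula, the integral of $\chi_me^{i\lambda x_1}$ over the hyperplane $w\cdot x+b=0$ is
$$U(w,b)=\frac1{2\pi}\int\widehat\chi_m(\tau w-\lambda e_1)\,e^{-i\tau b}\,d\tau .$$
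This function is even and vanishes for $|b|\ge1$. Fix $\kappa'\in(\kappa,1)$ and a smooth even function $\zeta$ that equals $1$ on $[-\kappa,\kappa]$ and is supported in $[-\kappa',\kappa']$. Put
$$\Phi(w,b)=k!\,(-w_1)^{k+1}\zeta(w_1)\,U(w,b).$$
By integration by parts and the hypothesis on $N$, the integral in (4.6) equals $\sum_jc_j\Phi(w_j,b_j)$.

For $|w_1|\le\kappa'$ we have $\|\tau w-\lambda e_1\|^2\ge(1-\kappa')(\tau^2+\lambda^2)$. So (4.5) gives, for some $C_2\ge\max(1,C_1)$,
$$\|\Phi\|_{C^{k+1}}\le C\int(|\tau|+\lambda)^{k+1}\Big(\frac{C_2m}{|\tau|+\lambda}\Big)^md\tau\le C\lambda^{k+2}\Big(\frac{C_2m}{\lambda}\Big)^m .$$
The last expression decreases in $\lambda$ and is at most $Ce^{-m}$ at $\lambda=e^2C_2m$. Take $\Lambda=e^2C_2$ and apply Proposition 4.2. ∎

**Theorem 4.4.** *Let $\Gamma\subset\mathbb S^{d-1}\times\mathbb R$. Suppose that the hyperplane $w_0\cdot x+b_0=0$, with $\|w_0\|=1$, meets the interior of $D$, and that neither $(w_0,b_0)$ nor $(-w_0,-b_0)$ lies in the closure of $\Gamma$. Then for $n\ge2$, $s>0$ and $1\le p\le\infty$,*
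$$\sup_{f\in\mathcal H^s}\ \inf_{N\in\mathcal N_n(\Gamma)}\|f-N\|_{L^1(D)}\ge c(\log n)^{-s}, \tag{4.7}$$
$$\inf_{N\in\mathcal N_n(\Gamma)}\|\sigma(w_0\cdot x+b_0)-N\|_{L^p(D)}\ge c(\log n)^{-k-1/p}. \tag{4.8}$$

*Proof.* Let $x_0$ be an interior point of $D$ on the hyperplane. If $|w\cdot x_0+b|\le\rho$ and $|w\cdot w_0|>\kappa$, with $\rho$ small and $\kappa$ close to $1$, then $(w,b)$ is close to $\pm(w_0,b_0)$ and so lies outside $\Gamma$. Fix such $\rho$ and $\kappa$ with $x_0+\rho B_R\subset D$.

Substitute $x_0+\rho Ox$ for $x$, where $O$ is orthogonal and $Oe_1=w_0$. Norms change only by fixed factors. In the new coordinates, $B_R\subset D$, the hyperplane is $x_1=0$, and every admissible network satisfies the hypothesis of Lemma 4.3.

Put $m=\lceil M\log n\rceil$ and $\lambda=\Lambda m$, where $M\ge6k+6$ is a large constant. Then $n^{3k+3}e^{-m}\le e^{-m/2}$.

To prove (4.7), take $f=\lambda^{-s}\cos\lambda x_1$. A fixed multiple of $f$ belongs to $\mathcal H^s$ in the original coordinates. The function $\psi=\partial_1^{k+1}(\chi_me^{i\lambda x_1})$ satisfies $|\psi|\le C\lambda^{k+1}$. By (4.5), for large $M$,
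$$\Big|\int f\psi\Big|\ge\tfrac12\lambda^{k+1-s}\big(\widehat\chi_m(0)-|\widehat\chi_m(-2\lambda e_1)|\big)\ge c\lambda^{k+1-s}.$$
Let $\varepsilon=\|f-N\|_{L^1(B_R)}$. Writing $f=(f-N)+N$ and using (4.6), we get
$$c\lambda^{k+1-s}\le C\lambda^{k+1}\varepsilon+Ce^{-m/2}(1+\varepsilon).$$
For large $M$ this forces $\varepsilon\ge c\lambda^{-s}$.

To prove (4.8), fix $\varrho\in C_c^\infty(1,2)$ with integral $1$, and put
$$\eta(t)=\int\varrho(\xi)e^{i\xi t}d\xi,\qquad\psi=\partial_1^{k+1}\big(\chi_m\,\eta(\lambda x_1)\big).$$
Averaging (4.6) over the frequencies $\xi\lambda$ gives the same bound for $|\int N\psi|$. Since $\eta$ is a Schwartz function, $\|\psi\|_{L^{p'}}\le C\lambda^{k+1/p}$, where $1/p+1/p'=1$. Since $\eta(0)=1$,
$$\Big|\int\sigma(x_1)\psi\Big|=k!\int_{x_1=0}\chi_m\ge c.$$
With $\varepsilon=\|\sigma(x_1)-N\|_{L^p(B_R)}$, we conclude that $c\le C\lambda^{k+1/p}\varepsilon+Ce^{-m/2}(1+\varepsilon)$. For large $M$ this gives (4.8). ∎

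For Theorem 2.1(c), choose an interior point $x_0$ with $\|x_0\|>T$, and take $w_0=x_0/\|x_0\|$ and $b_0=-\|x_0\|$. For the same domains, (4.8) shows that the exact equivalence of [17] fails for every $T<X_B$, even when universality holds.

## 5. Threshold Constraints for NNs with Multiple Hidden Layers

The exponential cost is specific to one hidden layer. The following proposition is an instance of the standard device of treating the constant $1$ as an input; see, for example, [8].

**Proposition 5.1.** *Let $k=1$ and $T>0$. Every network with hidden widths $J_1,\dots,J_L$ agrees on $\mathbb R^d$ with a network with hidden widths $2d+2,J_1+1,\dots,J_L+1$ in which all hidden weight vectors have unit norm, two thresholds equal $\pm T$, and all other thresholds are zero.*

*Proof.* Let the new first layer consist of $\sigma(\pm x_i)$, $1\le i\le d$, and $\sigma(\pm(x_1+T))$. Since $\sigma(t)-\sigma(-t)=t$, the span of these functions contains all affine functions. Add a neuron with constant output $1$ to each original hidden layer. Every later preactivation is then a linear combination of the outputs of the preceding layer, so it needs no threshold.

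Now normalize layer by layer. Divide each nonzero weight vector by its norm, and multiply the outgoing weights of that neuron by the same norm. A neuron with zero weight vector has output zero; give it any unit weight vector and zero outgoing weights. ∎

## 6. Examples

We take the ReLU activation and $d\ge2$ throughout.

### 6.1. Cubes

On $[0,1]^d$ we have $X_I=0$ and $X_B=\sqrt d$. Networks with $T=0$ vanish at the origin, so $\mathcal N(T)$ is universal exactly when $T>0$. Franke's function, the two-dimensional test case in [17], is entire. By Theorem 3.3 it is approximated at an algebraic rate for every $T>0$.

In contrast, let $0<T<\frac12$ and $f(x)=\sigma(x_1-\frac12)$. Theorem 3.3 with $s=1$ and (4.8) with $p=\infty$ give
$$\frac{c}{\log n}\le E_n(f;T)\le\frac{C}{\log n}.$$
Approximating this one neuron within $\varepsilon$ thus takes $\exp(\Theta(1/\varepsilon))$ constrained neurons in a single hidden layer. By Proposition 5.1, $2d+4$ constrained neurons in two hidden layers represent it exactly.

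On $[-1,1]^d$, Theorem 3.5 lowers the bound $\sqrt d$ to the optimal value $1$ in every dimension.

### 6.2. Spherical shells

Let $D=\{1\le\|x\|\le2\}$, so that $X_I=0$ and $X_B=2$. For even $d$, every $T>0$ gives universality by Theorem 2.1. For odd $d$, Proposition 2.2 and [17] show that universality holds exactly when $T\ge2$. The assumption on the complement in Theorem 2.1 therefore cannot be dropped.

## 7. Summary

Networks with one hidden layer and unit weights have two critical threshold bounds on the domains of Theorem 2.1. Below $X_I$ they are not universal. Between $X_I$ and $X_B$ they are universal, with exact rate $(\log n)^{-s}$ on Hölder classes. From $X_B$ on, ReLU and binary networks are equivalent to unconstrained ones by [17]. The logarithmic lower bound applies more generally to any parameter set that omits an open family of hyperplanes cutting the interior of the domain. We have not decided the endpoint $T=X_I$ for general domains, nor the critical bound for general domains with cavities in odd dimensions.

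## References

1. D. Agrawal and N. Singhal, *d-plane transform: unique and non-unique continuation*, arXiv:2502.07249.
2. J. Boman, *A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case*, J. Geom. Anal. 31 (2021).
3. J. Boman and E. T. Quinto, *Support theorems for real-analytic Radon transforms*, Duke Math. J. 55 (1987).
4. L. Caffarelli and L. Silvestre, *An extension problem related to the fractional Laplacian*, Comm. Partial Differential Equations 32 (2007).
5. G. Covi, K. Mönkkönen and J. Railo, *Unique continuation property and Poincaré inequality for higher order fractional Laplacians with applications in inverse problems*, Inverse Probl. Imaging 15 (2021).
6. C. Hägg, *An ellipse criterion for exact nonuniqueness in the planar interior Radon problem*, arXiv:2608.29442.
7. S. Helgason, *The Radon Transform*, 2nd ed., Birkhäuser, 1999.
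8. C. Hertrich, A. Basu, M. Di Summa and M. Skutella, *Towards lower bounds on the depth of ReLU neural networks*, NeurIPS, 2021.
9. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
10. K. Hornik, *Some new results on neural network approximation*, Neural Networks 6 (1993).
11. J. Ilmavirta and K. Mönkkönen, *Unique continuation of the normal operator of the X-ray transform and applications in geophysics*, Inverse Problems 36 (2020).
12. M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks 6 (1993).
13. V. Ya. Lin and A. Pinkus, *Fundamentality of ridge functions*, J. Approx. Theory 75 (1993).
14. Y. Liu, T. Mao and J. Xu, *Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains*, arXiv:2611.13952.
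15. T. Mao, J. W. Siegel and J. Xu, *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform*, arXiv:2408.10996.
16. F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
17. T. Qin, L. Zhou and D. Xiu, *Reducing parameter space for neural network training*, arXiv:1805.08340.
18. E. T. Quinto, *Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$*, SIAM J. Math. Anal. 24 (1993).
19. A. Rüland and M. Salo, *Quantitative Runge approximation and inverse problems*, Int. Math. Res. Not. (2019).
20. M. Stinchcombe and H. White, *Approximating and learning unknown mappings using multilayer feedforward networks with bounded weights*, Proc. IJCNN, 1990.
21. R. S. Strichartz, *Radon inversion: variations on a theme*, Amer. Math. Monthly 89 (1982).
22. A. F. Timan, *Theory of Approximation of Functions of a Real Variable*, Pergamon, 1963.
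23. H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc. 36 (1934).
24. Y. Yang and D.-X. Zhou, *Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression*, Constr. Approx. 62 (2025).
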